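# Sharp approximation thresholds for packet filter placement with general communication sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum filter placement problem asks for the fewest route-based packet filters that stop every spoofed packet in a network. We determine its approximability for arbitrary communication sets under destination-based routing. For a network with $n$ nodes and at most $r$ routes per communicating pair, let $\Lambda=\ln(nr)$ for maximal filters and $\Lambda=\ln(n^2r)$ for semi-maximal filters. We give a deterministic polynomial-time algorithm with ratio $\Lambda+\ln\Lambda+5$. We prove that ratio $(1-\varepsilon)\Lambda$ is NP-hard for every efficiently computable bound $r=r(n)$ that is at most quasi-polynomial. For single-path routing the thresholds are therefore $\ln n$ and $2\ln n$, whereas the earlier reduction from vertex cover gives no factor above 2. For complete communication sets, we also study the problem in which each node may be attacked by at most $\tau$ origins. For each fixed $\tau\ge5$ we obtain ratio $\tau+1$, which is optimal under the Unique Games Conjecture.

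*Keywords:* Approximation algorithms; Hardness of approximation; Route-based packet filtering; Multi-path routing; Set cover

## 1. Introduction

The source of a denial of service attack is hard to locate when its packets carry false addresses. Park and Lee [13] proposed to discard such packets in transit, by checking whether the claimed source could have used the link on which a packet arrives. A *maximal* filter bases this check on the source and destination addresses. A *semi-maximal* filter reads only the source address and needs a much smaller table. Since each installation has a cost, one would like to protect the network with few filters.

Armbruster, Smith and Park [1] formalized this as the minimum filter placement problem (MFPP). They proved it strongly NP-hard and wrote it as a set covering program. When all pairs of nodes communicate, they reduced it to vertex cover and showed that the two filter types are equally effective. They did not pursue the general program. Their reduction from vertex cover preserves the optimum, so the recent factor $2-\varepsilon$ hardness for that problem [11] carries over to the MFPP. We know of no stronger lower bound. With $n$ nodes and at most $r$ explicitly listed routes per pair, the greedy set covering algorithm [3] applied to the general program has ratio at most $1+\ln(n^3r)$. Other optimization work on filtering, such as [14,16], chooses which addresses or flows to discard.

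We close the gap between these bounds. Throughout, put

$$\kappa=\begin{cases}1&\text{for maximal filters,}\\2&\text{for semi-maximal filters,}\end{cases}\qquad\qquad \Lambda=\ln(n^\kappa r).$$

Our main result is that, for arbitrary communication sets and destination-based routing, **the approximation threshold of the MFPP is $\Lambda$ when $r$ is at most quasi-polynomial in $n$**. Proposition 4 shows that ratio $(1-\varepsilon)\Lambda$ is NP-hard for every efficiently computable bound $r(n)$ in this range. Proposition 6 achieves ratio $\Lambda+\ln\Lambda+5$ in polynomial time for every $r$. In the setting of [1], where the number of routes is polynomial, the thresholds are as follows.

| Routes per pair | Maximal filters | Semi-maximal filters |
|---|---|---|
| one | $\ln n$ | $2\ln n$ |
| at most $n^\rho$, for fixed rational $\rho>0$ | $(1+\rho)\ln n$ | $(2+\rho)\ln n$ |

The lower bound builds on the set cover reductions of Lund and Yannakakis [8], Feige [5], Moshkovitz [9], and Dinur and Steurer [4], and on the interval splitting of Naor, Schulman and Srinivasan [10]. The additional difficulty is that routes cannot be chosen independently. A destination-based routing is described by polynomially many bits of fixed degree in $n$, however large $r$ is, and two routes to one destination may exchange their tails wherever they meet. We construct hard covering instances that tolerate these exchanges. The algorithm combines randomized rounding and alteration [15,17] with a cut chosen close to the attackers.

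With complete communication the threshold is 2, by [1,11]. For further study, [1] proposes imperfect security, in particular a bound $\tau$ on the number of origins that can attack any one node. This problem resembles bounded degree deletion in digraphs [6]. For complete communication and fixed $\tau\ge5$, we show that its threshold is $\tau+1$. The lower bound here assumes the Unique Games Conjecture, a proof of which appears in the preprint [12].

Section 2 describes the model and proves the main lower bound. Section 3 gives the matching algorithm, Section 4 treats imperfect security, and Section 5 lists open questions.

## 2. Problem description and hardness of approximation

### 2.1. Network model

Let $G(N,A)$ be a directed graph with $n=|N|\ge3$. The *communication set* $C$ consists of ordered pairs of distinct nodes, and $S_d=\{o:(o,d)\in C\}$. We write $[m]=\{1,\dots,m\}$.

Routing is destination-based and loop-free. Thus each destination $d$ has an acyclic *forwarding graph* $D_d\subseteq G$, and for $o\in S_d$ the route set $R(o,d)$ consists of all $o$–$d$ paths in $D_d$. Every node and arc of $D_d$ lies on such a route. We let $r$ be an upper bound on all $|R(o,d)|$. The input consists of $C$ and the forwarding graphs. When $r$ is polynomial in $n$, this is equivalent to listing the routes as in [1].

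Consider a packet with claimed source $s$ and destination $d$. A maximal filter *accepts* an arc for this packet if the arc lies on a route in $R(s,d)$. A semi-maximal filter accepts it if it lies on any route that starts at $s$. A filter drops packets that arrive on unaccepted arcs, and it prevents its own node from forging addresses.

An *attack* consists of a route $p\in R(o,d)$, where $o\in S_d$, and an address $s\in S_d\setminus\{o\}$. It is stopped exactly when there is a filter in its *blocking set*

$$B(p,s)=\{o\}\cup\{v:\ (u,v)\text{ is an arc of }p\text{ not accepted for }(s,d)\}.\tag{1}$$

A set $H\subseteq N$ is *feasible*, or gives *perfect security*, if it meets every blocking set. The MFPP asks for a smallest feasible set, whose size we denote by OPT. This is program (3) of [1], with one row for each route an attack can take.

**Remark 1.** Call $C$ *closed* if, for each $d$, every node of $D_d$ other than $d$ belongs to $S_d$. The complete communication set is closed. Lemma 4 of [1] asserts that every interior node of a route needs a filter, and its proof lets such a node originate packets for the same destination. This is valid for closed $C$, where the MFPP reduces to vertex cover. It fails for the general program. For example, if the only routes are $(o,v,d)$ and $(s,d)$, then $\{d\}$ is feasible. Sections 2 and 3 allow arbitrary $C$, with attacks defined as in the proof of Proposition 1 and in program (3) of [1]. Section 4 concerns closed sets.

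### 2.2. Label cover and avoiding families

A *label cover* instance of size $M$ has a bipartite multigraph $(X,X',E)$ with $|X|,|E|\le M$, and a probability distribution on $E$ with full support. Each edge $e$ has ends $x_e\in X$ and $x'_e\in X'$, and a partial map $\pi_e:[M]\to[M]$. A labeling $f:X\cup X'\to[M]$ satisfies $e$ if $\pi_e(f(x_e))=f(x'_e)$. The *value* is the maximum, over labelings, of the probability that a random edge is satisfied. We use two results from [4, Corollaries 1.3 and 1.4].

* **(LC1)** For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log M)^{-c}$.
* **(LC2)** The $\ell$-fold parallel repetition has size $M^\ell$. It preserves value 1, and takes value at most $\eta$ to value at most $(4\eta)^{\ell/4}$.

Fix an integer $k\ge10$ and put $\delta=1/k$. For the rest of Section 2, $M$ is sufficiently large in terms of $k$. We may assume that

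$$\Pr_e[x_e=x]\le(1+\delta)/|X|\qquad\text{for all }x\in X.\tag{2}$$

To arrange this, replace each $x$ by $\lceil k|X|\Pr[x_e=x]\rceil$ clones, which share the weight of each of its edges equally. There are at most $(k+1)|X|$ clones, each of probability at most $1/(k|X|)$. The value is unchanged, since a labeling of the clones gives an equally good random labeling of $X$. The size becomes at most $kM^2$, which we rename $M$.

A set $F\subseteq[M]\times[k]$ is *simple* if its pairs have distinct first coordinates. A function $z:[M]\to[k]$ *avoids* $F$ if $z(b)\ne i$ for all $(b,i)\in F$. The next lemma is a weak form of the anti-universal sets of [10]. We include its proof for completeness.

**Lemma 2.** *Let $t=\Theta(\log M)$ be a perfect square. In time polynomial in $M$ one can construct a family $\mathcal Z$ of at most $M^3e^{t/(k-1)}$ functions such that every simple set of at most $t$ pairs is avoided by some member of $\mathcal Z$.*

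**Proof.** First replace the domain $[M]$ by $[t^2]$, and consider simple sets of at most $\sqrt t$ pairs. There are at most $(kt^2+1)^{\sqrt t}$ of them. A random function avoids each with probability at least $(1-1/k)^{\sqrt t}\ge e^{-\sqrt t/(k-1)}$. Using conditional expectations, repeatedly choose a function that avoids at least this fraction of the sets not yet avoided. This produces a family $\mathcal Z_0$ of size at most $te^{\sqrt t/(k-1)}$ that avoids them all.

Next, cut $[t^2]$ into $\sqrt t$ possibly empty intervals in every way, and use an arbitrary member of $\mathcal Z_0$ on each interval. The resulting functions avoid all simple sets of at most $t$ pairs over $[t^2]$.

Finally, compose these functions with the maps $b\mapsto1+(((\alpha b+\beta)\bmod p)\bmod t^2)$. Here $p\in(M,2M]$ is a fixed prime, $\alpha,\beta\in\mathbb Z_p$ and $\alpha\ne0$. Two given points collide under at most a $t^{-2}$ fraction of these maps [2], so some map is injective on any given $t$ points. The final family has size at most
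$$4M^2(t^2+1)^{\sqrt t}\,t^{\sqrt t}\,e^{t/(k-1)}\le M^3e^{t/(k-1)}.\qquad\square$$

### 2.3. A covering problem on chains

Let $t$ be the least perfect square that is at least $6k^2\ln M$. Take $\mathcal Z$ from Lemma 2 and put $W=(M+1)M|\mathcal Z|$. Then

$$\ln W\le\frac t{k-1}+6\ln M\le\frac t{k-2}\le10k\ln M.\tag{3}$$

Put $\Gamma=M^{11k}$, $n=\Gamma^{6k}$ and $n_0=n/\Gamma^6=n^{1-\delta}$. Our network will have $n$ nodes. Let $r$ be any positive integer for which $\Lambda=\ln(n^\kappa r)\le\sqrt M$, and define

$$L_0=\lfloor\log_W n_0^\kappa\rfloor,\qquad L_1=\lfloor\log_W r\rfloor,\qquad L=L_0+L_1.$$

We have $1\le L_0\le L\le\sqrt M$. By (3), $2\ln W\le\delta\ln n$, and so $L\ln W\ge(1-2\delta)\Lambda$. Using (3) again,

$$Lt\ge(k-2)(1-2\delta)\Lambda\ge(1-4\delta)k\Lambda.\tag{4}$$

A *piece* is a tuple $g=(j,u,u',z,m)$ with $j\in[L]$, integers $0\le u\le u'\le M$, $z\in\mathcal Z$ and $m\in[M]$. It has *stage* $j$, *starts* at $u$ and *ends* at $u'$. The last coordinate only provides multiplicity.

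A *chain* is a sequence of pieces of stages $1,\dots,L$ in which the first starts at 0, each later one starts where its predecessor ends, and the last ends at $M$. At each stage there are at most $W$ choices for the next piece.

Choose a prime $Q\in(M^{10k+2},2M^{10k+2}]$. There are at most $L(M+1)W<Q$ pieces, and we identify them with distinct elements of $\mathbb Z_Q$. The *core* is the set
$$V=X\times[M]\times\mathbb Z_Q.$$

A *star* is a tuple $(e_1,\dots,e_k)$ of edges, not necessarily distinct, with a common end in $X'$. A *context* $\omega$ consists of a star and an affine bijection $\varphi$ of $\mathbb Z_Q$. For a piece $g=(j,u,u',z,m)$, define

$$V_\omega(g)=\{(x_{e_i},a,\varphi(g)):\ i\in[k],\ \ u<\pi_{e_i}(a)\le u',\ \ z(\pi_{e_i}(a))=i\}.\tag{5}$$

Within one context these sets are pairwise disjoint, because $\varphi$ is injective. This will let us join them into an acyclic forwarding graph. For a sequence $P$ of pieces, let $V_\omega(P)$ be the union of their sets. Call $H\subseteq V$ a *chain cover* if it meets $V_\omega(P)$ for every context $\omega$ and every chain $P$. Put $K=Q|X|$ and $\gamma=(1-9\delta)\Lambda$.

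**Lemma 3.** *If the label cover instance has value 1, there is a chain cover of size $K$. If its value is at most $\Lambda^{-3}$, every chain cover has more than $\gamma K$ elements.*

**Proof.** Let $f$ satisfy all edges, and take $H=\{(x,f(x),q):x\in X,\ q\in\mathbb Z_Q\}$. Given a context, let $b$ be the label of the common end of its star. Any chain has a piece $g=(j,u,u',z,m)$ with $u<b\le u'$. For $i=z(b)$, the element $(x_{e_i},f(x_{e_i}),\varphi(g))$ lies in $H\cap V_\omega(g)$.

Now suppose that the value is at most $\Lambda^{-3}$, and let $H\subseteq V$ have size at most $\gamma K$. We find a context and a chain that $H$ misses.

*Step 1: choosing the star.* Let $H_q(x)=\{a:(x,a,q)\in H\}$. Draw a vertex of $X'$ from the marginal distribution, and then $k$ independent edges conditioned on having that end. Independently, draw $q$ uniformly from $\mathbb Z_Q$. Put

$$\lambda_q=\sum_{i=1}^k|H_q(x_{e_i})|,\qquad F_q=\{(b,i):\ i\in[k],\ b\in\pi_{e_i}(H_q(x_{e_i}))\}.$$

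Then $|F_q|\le\lambda_q$, and (2) gives $\mathbb E\lambda_q\le(1+\delta)k\gamma\le k\Lambda$. Hence, with $T=\Lambda^{5/4}$, we have $\Pr[\lambda_q>T]\le k\Lambda^{-1/4}$.

Fix $q$ and $i\ne i'$. Let $\eta$ be the probability that $H_q(x_{e_i})$ and $H_q(x_{e_{i'}})$ both have size at most $T$ and that their images under $\pi_{e_i}$ and $\pi_{e_{i'}}$ intersect. Label each $x\in X$ by a uniform member of $H_q(x)$. Independently, let each vertex of $X'$ draw an incident edge $e'$ from the conditional distribution and a uniform $a'\in H_q(x_{e'})$, and take the label $\pi_{e'}(a')$. Use arbitrary labels wherever these are undefined. This labeling satisfies a random edge with probability at least $\eta/T^2$, so $\eta\le T^2\Lambda^{-3}$. Since $\Lambda\ge\ln M$, it follows that

$$\Pr[F_q\text{ is not simple}]\le k\Lambda^{-1/4}+k^2\Lambda^{-1/2}=o(1).$$

By Markov's inequality, a random star satisfies the first condition below with probability at least $\delta/(1+\delta)$, and the second with probability $1-o(1)$:

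$$\mathbb E_q|F_q|\le(1+\delta)^2k\gamma,\qquad\Pr_q[F_q\text{ is not simple}]\le\delta.\tag{6}$$

Fix a star that satisfies both.

*Step 2: choosing the intervals.* Give $b\in[M]$ the weight $\mathbb E_q|\{i:(b,i)\in F_q\}|$, which is at most $k$. By (4) and (6), the total weight is at most

$$(1+\delta)^2(1-9\delta)k\Lambda\le(1-7\delta)k\Lambda\le(1-3\delta)Lt.$$

Scan $[M]$ from the left and close an interval whenever its weight reaches $(1-3\delta)t$, letting the $L$th interval take whatever remains. Adding empty intervals if necessary, we get $0=u_0\le\dots\le u_L=M$ such that each $(u_{j-1},u_j]$ has weight at most $(1-3\delta)t+k\le(1-2\delta)t$.

Let $F_{q,j}$ be the part of $F_q$ with first coordinate in $(u_{j-1},u_j]$. Markov's inequality gives $\Pr_q[|F_{q,j}|\le t]\ge2\delta$. By (6), $F_{q,j}$ is therefore simple and of size at most $t$ for at least $\delta Q$ values of $q$. Let $\mathcal Q_{j,z}$ be the set of $q$ for which $z$ avoids $F_{q,j}$. Lemma 2 yields

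$$\sum_{z\in\mathcal Z}|\mathcal Q_{j,z}|\ge\delta Q\qquad\text{for every }j\in[L].\tag{7}$$

*Step 3: choosing $\varphi$.* Take a uniformly random affine bijection $\varphi$. Let $Y_j$ count the pieces $g=(j,u_{j-1},u_j,z,m)$ with $\varphi(g)\in\mathcal Q_{j,z}$. By (5), each such piece has $V_\omega(g)\cap H=\emptyset$. By (7), $\mathbb EY_j\ge\delta M$.

The images of two distinct pieces form a uniform pair of distinct elements of $\mathbb Z_Q$. Thus $\mathbb EY_j^2\le\mathbb EY_j+\frac Q{Q-1}(\mathbb EY_j)^2$, and Chebyshev's inequality gives

$$\Pr[Y_j=0]\le\frac1{\delta M}+\frac1{Q-1}\le\frac{k+1}M.$$

Since $L\le\sqrt M$, some $\varphi$ makes every $Y_j$ positive. Taking one counted piece from each stage gives a chain that $H$ misses. $\square$

### 2.4. Hardness of filter placement

We now represent chains by attacks. The destination and the forged address determine the first $L_0$ pieces, and the route determines the other $L_1$.

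**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and either filter type. Let $r(n)$ be a positive integer computable in time polynomial in $n$. Consider the MFPP with arbitrary communication sets and at most $r(n)$ routes per pair.*

1. *If $\ln r(n)\le(\ln n)^{O(1)}$, it is NP-hard to approximate OPT within $(1-\varepsilon)\ln(n^\kappa r(n))$.*
2. *If $\ln r(n)\le2^{(\log n)^{1-\beta}}$ for some fixed $\beta\in(0,1)$, no polynomial-time algorithm achieves this ratio unless NP has deterministic quasi-polynomial-time algorithms.*

**Proof.** Take $k\ge10/\varepsilon$ and use the notation of Section 2.3 with $r=r(n)$. The condition $\Lambda\le\sqrt M$ is checked at the end.

*Construction.* Put $J=n_0^{\kappa-1}$. The network contains the core $V$, a hub $h$, and senders $s_1,\dots,s_J$.

A *prefix* consists of the first $L_0$ pieces of a chain. For each $b\in\{0,\dots,M\}$, divide the prefixes ending at $b$ into as few *batches* of size at most $J$ as possible. The number of batches is at most $W^{L_0}/J+M+1\le2n_0$.

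For every context $\omega$ and every batch $\{P_1,\dots,P_{J'}\}$, ending at $b$ say, we build $\Gamma$ copies of the following gadget. Its nodes are private to the copy, except for core nodes, senders and the hub. Write $\{v_1,\dots,v_\nu\}=\bigcup_iV_\omega(P_i)$. The gadget has an origin $o$ and a destination $d$, with $S_d=\{o,s_1,\dots,s_{J'}\}$. It also has junctions $w_{j,u}$ for $L_0\le j\le L$ and $0\le u\le M$. The graph $D_d$ is made of:

* the path $(o,v_1',v_1,v_2',v_2,\dots,v_\nu',v_\nu,w_{L_0,b})$, where each $v_l'$ is a private *gate*;
* for every piece $g=(j,u,u',z,m)$ with $j>L_0$, a path from $w_{j-1,u}$ to $w_{j,u'}$ whose interior consists of a private node for $g$ followed by the nodes of $V_\omega(g)$;
* the arc $(w_{L,M},d)$ and the paths $(s_i,h,d)$ for $i\le J'$.

We retain only the parts that lie on a path from $S_d$ to $d$.

Each $v_l$ also has a private *decoy* destination $v_l''$. Whenever $i\le J'$ and $v_l\notin V_\omega(P_i)$, we put $(s_i,v_l'')$ in $C$, with the single route $(s_i,h,v_l',v_l,v_l'')$. The routes to each decoy form a tree. For maximal filters $J=1$, so there are no decoy routes.

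The sets $V_\omega(g)$ are disjoint, so the paths between junctions are internally disjoint, and their interiors avoid the initial path. Hence $D_d$ is acyclic. Its $o$–$d$ paths correspond bijectively to the sequences of pieces that complete a prefix ending at $b$ to a chain. There are at most $W^{L_1}\le r$ of these. Every other communicating pair has one route.

There are at most $M^kQ^2\le\Gamma^3$ contexts. Each gadget has at most $2+(L+1)(M+1)+Q+2M^2Q\le\Gamma$ private nodes. The total number of nodes is thus at most $2\Gamma^5n_0+n_0+\Gamma+1\le n$. Add nodes until there are exactly $n$. Make each node that lies on no route the destination of a one-arc route from $h$. This creates no attack. Let $A$ be the union of the routes. The underlying graph is connected, and the construction takes time polynomial in $M$.

*Blocking sets.* The arc $(s_i,h)$ is used only by routes from $s_i$. A filter at $h$ therefore stops all attacks from senders.

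Every other attack starts at the origin $o$ of a gadget, follows a route $p\in R(o,d)$, and claims an address $s_i$ with $i\le J'$. The accepted arcs of $p$ are exactly the arcs $(v_l',v_l)$ with $v_l\notin V_\omega(P_i)$. Let $P$ be the chain formed by $P_i$ and the pieces along $p$. Then

$$B(p,s_i)\cap V=V_\omega(P),\tag{8}$$

and all other members of $B(p,s_i)$ are private to the gadget. Every pair of a context and a chain occurs in this way in $\Gamma$ gadgets.

By (8), a chain cover together with $h$ is feasible. Conversely, let $H$ be feasible with $|H|\le\gamma K$, and note that $\gamma K<\Gamma$. For each context and chain, one of the corresponding gadgets has no private node in $H$. By (8), $H\cap V$ is then a chain cover. Lemma 3 now gives

$$\text{value }1\ \Rightarrow\ \mathrm{OPT}\le K+1,\qquad\quad\text{value}\le\Lambda^{-3}\ \Rightarrow\ \mathrm{OPT}>\gamma K.$$

The gap is $\gamma K/(K+1)\ge(1-10\delta)\Lambda\ge(1-\varepsilon)\Lambda$.

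*Choice of label cover instance.* In part 1, $n$ is a fixed power of $M$, so $\Lambda$ is bounded by a fixed power of $\log M$. Thus $\Lambda\le\sqrt M$, and (LC1) with a large enough $c$ supplies the required instances.

For part 2, start with an instance of size $M_0$ whose value is either 1 or at most $1/8$. Apply (LC2) with $\ell=\lceil\log M_0\rceil^{\lceil2/\beta\rceil}$. The new value is 1 or at most $2^{-\ell/4}$, and $M=kM_0^{2\ell}$ is quasi-polynomial in $M_0$. Since $\log n=O(\ell^{1+\beta/2})$, we have $\Lambda=2^{o(\ell)}$. For large $M_0$, both $\Lambda\le\sqrt M$ and $2^{-\ell/4}\le\Lambda^{-3}$ hold. $\square$

## 3. A matching solution strategy

In this section a filter at $v$ may have any rational cost $c_v\ge0$. We take $r=\max|R(o,d)|$, which can be computed by counting paths and may be exponential in $n$.

### 3.1. Linear programming model

A *test* is an acyclic digraph with a source and a sink in which some arcs are labeled by network nodes. Each network node labels at most one arc. A set $H$ *passes* the test if every source–sink path has a label in $H$.

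**Lemma 5.** *In polynomial time one can construct at most $n^\kappa$ tests such that $H$ is feasible if and only if it passes all of them. In each test, every vertex other than the source has at most $r$ paths to the sink.*

**Proof.** Only destinations with $|S_d|\ge2$ matter. In a test for $d$, each node $v$ of $D_d$ gives an arc $(v^-,v^+)$ labeled $v$. All other arcs are unlabeled.

For semi-maximal filters we make a test for each $s\in S_d$, with sink $d^+$. Join the source to $o^-$ for every $o\in S_d\setminus\{s\}$. Represent an arc $(u,v)$ of $D_d$ by $(u^+,v^+)$ if it is accepted for $s$, and by $(u^+,v^-)$ otherwise. The label sets of the source–sink paths are then exactly the sets $B(p,s)$.

For maximal filters one test per destination suffices. An arc $(u,v)$ of $D_d$ is accepted for $s$ exactly when $u$ is reachable from $s$ in $D_d$, where a node counts as reachable from itself. Thus $B(p,s)$ is the initial segment of $p$ up to and including its first node reachable from $s$.

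Call a node *shared* if it is reachable from at least two members of $S_d$. In particular, $d$ is shared. For fixed $p$ the blocking sets are nested, and the smallest ends at the first shared node of $p$. Accordingly, join the source to $o^-$ for all $o\in S_d$. Include $(u^+,v^-)$ for each arc $(u,v)$ of $D_d$ with $u$ unshared, and join $u^+$ to a new sink when $u$ is shared. The label sets of the source–sink paths are exactly these smallest segments.

In either construction, distinct paths from $v^-$, or from $v^+$, to the sink give distinct $v$–$d$ paths of $D_d$, after extension if necessary. There are at most $r$ such paths, because $v$ is reachable from $S_d$ in the acyclic graph $D_d$. $\square$

Delete all test vertices that lie on no source–sink path. Give each arc labeled $v$ the length $y_v$, and each unlabeled arc length zero. Consider the program

$$\text{minimize }\sum_{v\in N}c_vy_v\quad\text{s.t.}\quad y\ge0,\ \text{ every source–sink path of every test has length at least }1.\tag{9}$$

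With distance variables it has polynomial size. By Lemma 5, its optimum LP is at most the cost of any feasible placement.

### 3.2. Rounding

**Proposition 6.** *For either filter type, any communication set and any destination-based routing, a feasible placement of cost at most $(\Lambda+\ln\Lambda+5)\,\mathrm{LP}$ can be found in deterministic polynomial time.*

**Proof.** Let $y$ solve (9). Note that $\Lambda>1$, and choose a rational $\alpha$ with $1\le\alpha-\Lambda-\ln\Lambda\le2$.

In a given test, let $\operatorname{dist}$ denote distance from the source. For $\theta\in[0,1/\alpha)$, put

$$\Pi(\theta)=\{v:\ v\text{ labels an arc and }\operatorname{dist}(v^-)\le\theta<\operatorname{dist}(v^+)\}.$$

The sink has distance at least 1, and distance cannot increase along an unlabeled arc. Hence every source–sink path has a label in $\Pi(\theta)$. A node $v$ belongs to $\Pi(\theta)$ for an interval of $\theta$ of length at most $y_v$. By averaging, some $\Pi(\theta)$ costs at most $\alpha\,\mathrm{LP}$. There are only polynomially many different sets $\Pi(\theta)$, so we can find a cheapest one. Call it $\Pi$.

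For $v\in\Pi$, a *continuation* of $v$ is a path to the sink that begins with $(v^-,v^+)$. There are at most $r$ continuations of $v$. Each has length at least $1-1/\alpha$, since $\operatorname{dist}(v^-)<1/\alpha$.

Form $H_0$ by selecting each network node $v$ independently with probability $\min\{1,\alpha y_v\}$. Then, for every test, add each $v\in\Pi$ that has a continuation with no label in $H_0$. The resulting set passes all tests, because every source–sink path ends with a continuation of some $v\in\Pi$. Its cost is at most

$$\Phi=\sum_{v\in H_0}c_v+\sum_{\text{tests}}\ \sum_{v\in\Pi}c_v\cdot\#\{\text{continuations of }v\text{ with no label in }H_0\}.$$

The labels on a continuation are distinct, so $H_0$ misses it with probability at most $e^{-\alpha(1-1/\alpha)}=e^{1-\alpha}$. Consequently,

$$\mathbb E\Phi\le\alpha\,\mathrm{LP}\,(1+n^\kappa re^{1-\alpha})\le\alpha(1+1/\Lambda)\,\mathrm{LP}\le(\Lambda+\ln\Lambda+5)\,\mathrm{LP}.$$

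It remains to remove the randomness. After any of the choices have been fixed, the expected number of missed continuations of $v$ is a sum, over paths, of products of arc probabilities. It can be computed exactly by dynamic programming in the acyclic test. We can therefore fix the choices one at a time without increasing the conditional expectation of $\Phi$. $\square$

## 4. Imperfect security in complete communication scenarios

Let $C$ be closed. If $Z$ is the set of nodes without filters, let $\mathrm{Att}_d(Z)\subseteq Z$ be the set of origins that have an unstopped attack on $d$. Fix an integer $\tau\ge0$. Call $Z$ *unsafe for $d$* if $|\mathrm{Att}_d(Z)|>\tau$, and *safe* if it is unsafe for no $d$. The problem $\mathrm{MFPP}_\tau$ asks for a smallest placement whose complement is safe. Perfect security is the case $\tau=0$.

Let $T_d$ be the set of *transit nodes* for $d$, that is, the nodes other than $d$ that have an incoming arc in $D_d$. For either filter type we have three facts.

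* **(A1)** $\mathrm{Att}_d(Z)$ is monotone in $Z$. It can be computed by one reachability search for each claimed address.
* **(A2)** $Z\cap T_d\subseteq\mathrm{Att}_d(Z)$. Indeed, a transit node can claim the address of a predecessor in $D_d$, and then all arcs on its routes are accepted.
* **(A3)** Whether a given $o\in Z$ lies in $\mathrm{Att}_d(Z)$ depends only on $Z\cap(T_d\cup\{d\})$, since all later nodes on its routes lie in $T_d\cup\{d\}$.

**Proposition 7.** *Assume the Unique Games Conjecture, and fix $\tau\ge1$ and $\varepsilon>0$. For either filter type, it is NP-hard to approximate $\mathrm{MFPP}_\tau$ within $\tau+1-\varepsilon$, even with complete $C$ and single-path routing.*

**Proof.** Under the conjecture, vertex cover in $(\tau+1)$-uniform hypergraphs is NP-hard to approximate within any constant below $\tau+1$ [7]. Given such a hypergraph, take as nodes its vertices, a hub $h$, nodes $f_1,\dots,f_{\tau+1}$, and a node $d_e$ for each hyperedge $e$.

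Packets go to $h$ and then directly to their destination, with one exception. For $e=\{v_1,\dots,v_{\tau+1}\}$, packets for $d_e$ are forwarded from $f_i$ to $v_i$ and from $v_i$ to $d_e$.

By (A2), any solution contains a vertex cover. Conversely, place filters on a vertex cover, on $h$, and on all $f_i$. An arc $(u,h)$ is used only by routes from $u$. Hence the only remaining attacks go from an unfiltered vertex of some $e$ to $d_e$, and each $e$ has at most $\tau$ such vertices.

The two optima thus differ by at most $\tau+2$. This additive term does not affect the threshold, since covers of bounded size can be found by enumeration. $\square$

**Proposition 8.** *For closed $C$, either filter type and fixed $\tau$, the problem $\mathrm{MFPP}_\tau$ has a deterministic polynomial-time $(\tau+2)$-approximation. If $\tau\ge5$, it has a deterministic polynomial-time $(\tau+1)$-approximation.*

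**Proof.** Suppose $Z$ is unsafe for $d$. Choose a set $F$ of $\tau+1$ members of $\mathrm{Att}_d(Z)$, taking transit nodes first. By (A2) and (A3), $F\cup(Z\cap\{d\})$ is still unsafe for $d$. A placement is therefore a solution exactly when its incidence vector $y$ satisfies

$$y(U)\ge1\qquad\text{for all unsafe }U\text{ with }|U|\le\tau+2,\tag{10}$$

where $y(U)=\sum_{v\in U}y_v$. Rounding the linear relaxation at $1/(\tau+2)$ proves the first claim.

Now let $\tau\ge5$. Consider a destination $d$, a set $B\subseteq T_d$ with $|B|\le\tau-2$, and a set $O$ disjoint from $T_d$ with $|B|+|O|=\tau+2$ and $O\subseteq\mathrm{Att}_d(B\cup O\cup\{d\})$. If $B\cup\{d\}$ has no filter, then (A1)–(A3) show that $O$ needs at least two. This gives the valid inequalities

$$y_d+y(B)+\tfrac12y(O)\ge1.\tag{11}$$

Let $y\ge0$ minimize $y(N)$ subject to the polynomially many constraints (10) and (11). Put $Z_0=\{v:y_v<1/(\tau+1)\}$, and let $x_v=1-(\tau+1)y_v\in(0,1]$ for $v\in Z_0$.

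By (10), $Z_0$ has no unsafe subset of size $\tau+1$. Thus every subset of $Z_0$ that is unsafe for $d$ contains $d$, and $|Z_0\cap T_d|\le\tau$. Moreover,

$$Z\subseteq Z_0\ \text{ and }\ |Z\cap T_d|\le\tau-2\quad\Longrightarrow\quad|\mathrm{Att}_d(Z)|\le\tau+1.\tag{12}$$

Otherwise, an inequality (11) with $B=Z\cap T_d$ would have all its nodes in $Z_0$. Its left side would be less than $(\tau+4+|B|)/(2\tau+2)\le1$, a contradiction.

Call $d$ *critical* if $Z_0$ is unsafe for $d$. For such a $d$, choose $F_d\subseteq\mathrm{Att}_d(Z_0)$ of size $\tau+1$ containing $Z_0\cap T_d$. Inequality (10) for $F_d\cup\{d\}$ says that

$$x(F_d)\le1-x_d.\tag{13}$$

We claim that every $Z\subseteq Z_0$ that is unsafe for $d$ contains at least $\tau-2$ nodes of $F_d$. This is immediate if $|Z\cap T_d|\ge\tau-2$, so suppose $|Z\cap T_d|\le\tau-3$. If some $v\in Z_0\cap T_d$ lay outside $Z$, then $Z\cup\{v\}$ would have at least $\tau+2$ attackers, contrary to (12). Hence $Z\cap T_d=Z_0\cap T_d$. Applying (12) to $Z_0$ gives $F_d=\mathrm{Att}_d(Z_0)=\mathrm{Att}_d(Z)\subseteq Z$, which proves the claim.

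Form $Z_1$ by including each $v\in Z_0$ independently with probability $\min\{1,3x_v/2\}$. Obtain $Z_2$ from $Z_1$ by removing every critical $d$ with $|F_d\cap Z_1|\ge\tau-2$. By the claim, $Z_2$ is safe. A union bound, Maclaurin's inequality and (13) give

$$\Pr\big[|F_d\cap Z_1|\ge\tau-2\big]\le\binom{\tau+1}{\tau-2}\left(\frac{3(1-x_d)}{2(\tau+1)}\right)^{\tau-2}\le\frac{1-x_d}3.$$

For the last step, the coefficient of $(1-x_d)^{\tau-2}$ equals $5/16$ when $\tau=5$. When $\tau\ge6$, it is at most $(3/2)^{\tau-2}/(\tau-2)!<1/3$.

Since $d\notin F_d$, independence gives

$$\Pr[d\in Z_2]\ge\min\{1,3x_d/2\}\cdot\frac{2+x_d}3\ge x_d.$$

The bound $\Pr[v\in Z_2]\ge x_v$ is immediate for noncritical $v\in Z_0$. Every node $v$ therefore lies in $N\setminus Z_2$ with probability at most $(\tau+1)y_v$, and the expected number of filters is at most $(\tau+1)y(N)$. Whether a given node lies in $Z_2$ depends on at most $\tau+2$ independent choices. The method of conditional expectations thus makes the algorithm deterministic. $\square$

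## 5. Summary and future research

For arbitrary communication sets, destination-based routing and an efficiently computable, at most quasi-polynomial bound $r$ on the routes per pair, the MFPP has approximation threshold $\ln(nr)$ with maximal filters and $\ln(n^2r)$ with semi-maximal filters. The two filter types, which are equivalent for perfect security under complete communication, thus have different thresholds in general. With complete communication and a fixed tolerance $\tau\ge5$, both have threshold $\tau+1$ under the Unique Games Conjecture.

Several cases remain open. A forwarding graph may have exponentially many paths, and for $r$ beyond the range of Proposition 4 we have no matching lower bound. For $1\le\tau\le4$, Section 4 only places the threshold between $\tau+1$ and $\tau+2$. Finally, the routes in our main reduction need not be shortest paths, and it would be useful to know whether requiring shortest-path routing lowers the thresholds.
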